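# Two classes of non-Gaussian systems for which the ring resummation at fixed variance is a bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Summing the ring diagrams of the free energy at fixed variances approximates the entropy of a pairwise model by its single-site entropies plus half the log-determinant of its correlation matrix. We ask whether the sign of the error can be known when the single-site distribution is arbitrary, or when the couplings are frustrated. We prove that the resummation is a lower bound, at any coupling strength, for two classes of systems. The first consists of homogeneous reflection-positive systems, such as nearest-neighbor ferromagnets on even tori, with any single-site distribution. The second consists of centered Gaussian scale mixtures without linear fields, with any couplings. For identical sites of the second kind, the free-energy formula for rotationally invariant couplings bounds every matrix with the same spectrum. It is exact up to $O(\ln N)$ for a random rotation if the spectrum of the quadratic form stays in a compact subset of $(0,\infty)$. As a by-product, every central section of an $\ell_p$ ball with $p\le2$ has at least the average volume, up to a polynomial factor. Small examples show that the bound fails in general.

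## 1 Introduction

Many models in statistical physics and data analysis consist of simple but non-Gaussian units coupled in pairs. In the forward problem one seeks the free energy for given couplings, and in the inverse problem the entropy for given statistics. Both are commonly treated by expanding around uncoupled units [3–5].

Kühn [1] has organized these expansions diagrammatically at fixed means and variances. Cactus diagrams then cancel, and the ring diagrams of the inverse problem add up to

$$
S_{\rm ring}=\sum_i S_i+\tfrac12\ln\det R, \tag{1}
$$

where $S_i$ are the single-site entropies and $R$ is the correlation matrix. This formula has been used to estimate information rates from spike counts [2]. Its forward counterpart is the expectation-consistent, or adaptive TAP, free energy [8]. For rotationally invariant couplings it reduces to a sum over simple cycles [1, 6, 7].

The attraction of (1) is that it accepts any single-site distribution and any pattern of correlations. Does its error have a definite sign at either level of generality?

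The remainder has been written exactly and expanded by Opper, Paquet and Winther [9], but its first terms do not fix its sign at finite coupling. The rigorous results of [11, 12] for rotationally invariant couplings concern Ising spins at high temperature. Ruozzi [10] proved that the Bethe approximation is a lower bound, under the assumption of log-supermodularity. We know of no published bound of the form (1) for arbitrary spins or for frustrated couplings.

We prove one of each. Theorem 1 allows any single-site measure, provided the system is homogeneous and reflection positive. Theorem 2 allows any couplings, provided the single-site weights are centered Gaussian scale mixtures. Both proofs are non-perturbative, and both depend on matching the variances.

The tools are borrowed. The first proof uses the chessboard estimate [13], formulated with folds as in [14]. For two sites, a related Cauchy–Schwarz argument shows the positivity of Sinkhorn divergences [15]. The second proof uses the determinant representation for Gaussian mixtures [16] and averages a multi-affine determinant, as in [18]. Its matching condition resembles that of the coherent-potential approximation [17].

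Section 2 contains the two theorems and the counterexamples. Section 3 applies them to rotationally invariant couplings, to entropy estimates and to sections of $\ell_p$ balls. Section 4 describes what remains open.

## 2 Methods

Consider spins $x_i\in\mathbb R^n$ on a set $\Lambda$ of $N$ sites, with partition function

$$
Z=\int \exp\Big(\tfrac12\sum_{i\ne j}x_i^{\rm T}K_{ij}x_j\Big)\prod_i\nu_i(dx_i),\qquad K_{ji}=K_{ij}^{\rm T},\quad K_{ii}=0 .
$$

The measures $\nu_i$ are nonzero and finite on bounded sets. They may be discrete or continuous, and they include all one-point source fields.

### 2.1 The ring resummation as a variational inequality

We write $D(\rho\|\nu)=\int\ln(d\rho/d\nu)\,d\rho$ and use this symbol only when the integral converges absolutely. Jensen's inequality gives

$$
\ln\int e^{h}\,d\nu\ \ge\ \langle h\rangle_\rho-D(\rho\|\nu). \tag{2}
$$

By *trial statistics* we mean single-site distributions $\rho_i$ with means $m_i$, together with a positive definite matrix $c$ whose diagonal blocks $c_{ii}$ are the covariances of the $\rho_i$. We do not require that some joint distribution realizes them. Put $\det R=\det c/\prod_i\det c_{ii}$. The inequality we study is

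$$
\ln Z\ \ge\ \tfrac12 m^{\rm T}Km+\tfrac12\operatorname{tr}(Kc)-\sum_iD(\rho_i\|\nu_i)+\tfrac12\ln\det R. \tag{3}
$$

For block-diagonal $c$ this is the mean-field bound. Optimizing over the other blocks adds the rings.

Suppose that the Gibbs measure $\mu$ exists and that its marginals $\mu_i$ and its covariance are admissible trial statistics. Let $I=D(\mu\|\otimes_i\mu_i)=\sum_iS_i-S$ be its multi-information. For these statistics,

$$
\ln Z=\tfrac12 m^{\rm T}Km+\tfrac12\operatorname{tr}(Kc)-\sum_iD(\mu_i\|\nu_i)-I .
$$

Therefore (3) implies

$$
I\le-\tfrac12\ln\det R,\qquad\text{that is,}\qquad S\ge S_{\rm ring}. \tag{4}
$$

The lowest orders indicate where to expect this. For two standardized scalar spins with correlation $r$ and cumulants $\kappa_p,\kappa_p'$, the formal expansion of $S-S_{\rm ring}$ begins with $\kappa_3\kappa_3'r^3/6$. For symmetric spins it begins with $\kappa_4\kappa_4'r^4/24$. The first term is nonnegative for equal spins and $r>0$. The second is nonnegative for heavy-tailed spins and either sign of $r$. These observations motivate the next two subsections but are not used in the proofs.

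### 2.2 Arbitrary spins with reflection-positive couplings

#### 2.2.1 Mirrors and folds

A *mirror* is an involution $\theta$ of $\Lambda$ with a partition $\Lambda=\Lambda_+\cup\Lambda_0\cup\Lambda_-$, where $\Lambda_0$ is the set of fixed points and $\Lambda_-=\theta\Lambda_+$. We require that

$$
K_{\theta i,\theta j}=K_{ij}\quad\text{for all }i,j,\qquad P:=(K_{i,\theta j})_{i,j\in\Lambda_+}\succeq0 .
$$

The two *folds* of a set $U\subseteq\Lambda$ in this mirror are

$$
U^\pm=(U\setminus\Lambda_\mp)\cup\theta(U\cap\Lambda_\pm).
$$

Folding preserves inclusion, and $|U^+|+|U^-|=2|U|$. We call $K$ *reflection positive* if every one-element set can be turned into $\Lambda$ by a sequence of folds in mirrors. The mirrors then generate a group acting transitively on $\Lambda$.

There are three basic examples, all with $K_{ij}$ proportional to the identity.

- **Nearest-neighbor ferromagnets on a torus of even side, in any dimension.** The mirrors are the reflections in planes between sites, for which $P$ is diagonal and nonnegative. Folding a box at one of its faces doubles its side, until it wraps around the torus.
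- **Mixtures of exponentials on a ring of $2L$ sites.** Let the coupling at separation $r$ be a positive mixture of $t^r+t^{2L-r}$ with $0<t<1$. For each $t$, the matrix $P_{ij}=t^{i+j-1}+t^{2L+1-i-j}$ is a sum of two positive rank-one matrices.
- **Uniform ferromagnets on the complete graph.** Every transposition is a mirror, and folds add one site at a time.

**Lemma (chessboard estimate).** *Let $K$ be reflection positive and let $\nu,g$ be two single-site measures. Let $Z(U)$ be the partition function with $\nu$ on $U$ and $g$ elsewhere. Then*

$$
Z(U)^N\le Z(\Lambda)^{|U|}\,Z(\emptyset)^{N-|U|}. \tag{5}
$$

*Proof.* By monotone convergence we may restrict both measures to a large ball, so that every $Z(U)$ is finite and positive.

Fix a mirror. Put $x=(x_i)_{i\in\Lambda_+}$ and $y=(x_{\theta i})_{i\in\Lambda_+}$, and let $w$ collect the spins on $\Lambda_0$. The exponent has the form $Q_0(w)+Q(x,w)+Q(y,w)+x^{\rm T}Py$. If $\zeta$ is a centered Gaussian vector with covariance $P$, then

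$$
e^{x^{\rm T}Py}=\mathbb E_\zeta\Big[e^{\zeta^{\rm T}x-\frac12x^{\rm T}Px}\;e^{\zeta^{\rm T}y-\frac12y^{\rm T}Py}\Big].
$$

At fixed $(w,\zeta)$ the integrals over $x$ and $y$ factorize. The Cauchy–Schwarz inequality in $(w,\zeta)$ gives $Z(U)^2\le Z(U^+)Z(U^-)$.

Now define

$$
\delta(U)=N\ln Z(U)-|U|\ln Z(\Lambda)-(N-|U|)\ln Z(\emptyset).
$$

Then $2\delta(U)\le\delta(U^+)+\delta(U^-)$, so both folds of a maximizer of $\delta$ are maximizers. A nonempty maximizer can be folded into $\Lambda$. Since $\delta(\Lambda)=\delta(\emptyset)=0$, the maximum is zero. ∎

#### 2.2.2 One spin in a Gaussian environment

**Theorem 1.** *Let $K$ be reflection positive and let $\nu_i=\nu$ for all $i$. Then (3) holds for all trial statistics with a common single-site distribution $\rho$. In particular, the Gibbs measure satisfies (4) whenever its own statistics are admissible.*

*Proof.* Shift every spin by the mean $m_1$ of $\rho$. This produces the constant $\frac12m^{\rm T}Km$ and a linear field $\sum_jK_{ij}m_1$, which by transitivity is the same at all sites. Absorbing this field into $\nu$ does not change $D(\rho\|\nu)$, because the shifted $\rho$ is centered. We may therefore assume $m=0$.

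Let $V$ be the covariance of $\rho$. We maximize $\operatorname{tr}(Kc)+\ln\det c$ over positive definite $c$ with diagonal blocks $V$. The domain is bounded, and the objective is strictly concave and tends to $-\infty$ at its boundary. Hence there is a unique maximizer $c_*$, and it suffices to prove (3) for $c=c_*$.

Stationarity says that $c_*^{-1}+K$ is block diagonal. By uniqueness, $c_*$ is invariant under all mirrors, so the diagonal blocks of $c_*^{-1}+K$ all equal one matrix $B$. Multiplying by $c_*$ and taking the trace gives

$$
N\big(\operatorname{tr}(BV)-n\big)=\operatorname{tr}(Kc_*). \tag{6}
$$

Take $g(dx)=e^{-\frac12x^{\rm T}Bx}dx$ in the lemma. The system with $g$ on all sites is Gaussian with covariance $c_*$, so $Z(\emptyset)=\det(2\pi c_*)^{1/2}$. Its single-site marginal is Gaussian with covariance $V$. Replacing $g$ by $\nu$ at one site therefore gives exactly

$$
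\frac{Z(\{i\})}{Z(\emptyset)}=\det(2\pi V)^{-1/2}\int e^{\frac12x^{\rm T}(B-V^{-1})x}\,\nu(dx).
$$

Using (5) with $U=\{i\}$, then (2), and finally (6), we obtain

$$
\begin{aligned}
\ln Z&\ge\ln Z(\emptyset)+N\ln\frac{Z(\{i\})}{Z(\emptyset)}\\
&\ge\tfrac12\ln\frac{\det c_*}{(\det V)^N}+\tfrac N2\big(\operatorname{tr}(BV)-n\big)-ND(\rho\|\nu)\\
&=\tfrac12\ln\frac{\det c_*}{(\det V)^N}+\tfrac12\operatorname{tr}(Kc_*)-ND(\rho\|\nu).
\end{aligned}
$$

This is (3). The marginals of the Gibbs measure coincide by transitivity, which gives (4). ∎

In diagrammatic terms, a single non-Gaussian site adds nothing to the rings once its variance is matched. This is the non-perturbative counterpart of the cactus cancellation in [1]. The chessboard estimate then fixes the sign of everything that involves several non-Gaussian sites.

### 2.3 Arbitrary couplings between Gaussian scale mixtures

Now let the spins be scalar, with

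$$
\nu_i(dx)=f_i(x)\,e^{k_ix^2}dx,\qquad f_i(x)=\int_{[0,\infty)} e^{-sx^2/2}\,\alpha_i(ds), \tag{7}
$$

where $k_i\in\mathbb R$ and each $\alpha_i$ is a finite nonzero measure. Examples of $f_i$ are $e^{-|x|^p}$ with $0<p\le2$, Student weights, and finite mixtures of centered Gaussians. The weights may differ between sites and need not be log-concave.

**Theorem 2.** *For single-site measures of the form (7), inequality (3) holds for every coupling matrix $K$ and all centered trial statistics. In particular, the Gibbs measure satisfies (4) whenever its own statistics are admissible.*

*Proof.* Put $A=-K-2\operatorname{diag}(k)$, so that

$$
Z=Z(A)=\int e^{-\frac12x^{\rm T}Ax}\prod_if_i(x_i)\,dx .
$$

Define

$$
z_i(\lambda)=\int f_i(x)e^{-\lambda x^2/2}dx,\qquad \Gamma_i(v)=\sup_{\lambda>0}\Big[-\tfrac12\lambda v-\ln z_i(\lambda)\Big].
$$

Write $v_i=c_{ii}$. By (2), $D(\rho_i\|\nu_i)\ge\Gamma_i(v_i)-k_iv_i$. It is therefore enough to prove, for every positive definite $c$,

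$$
\ln Z(A)\ge-\tfrac12\operatorname{tr}(Ac)-\sum_i\Gamma_i(v_i)+\tfrac12\ln\det R. \tag{8}
$$

*Reductions.* By moving a Gaussian factor from $f_i$ into $k_i$ at the outset, we may assume that $0$ lies in the support of each $\alpha_i$. If $A$ has a negative eigenvalue, then so does $A+\operatorname{diag}(s)$ for all small $s$, and $Z=\infty$. If $A$ is positive semidefinite, we use $Z(A)\ge Z(A+\eta)$ and let $\eta\downarrow0$. We may thus assume that $A$ is positive definite. The support condition plays no further role.

Next replace $f_i$ by $f_i+\varepsilon$. This can only lower $\Gamma_i$, and the new partition function tends to $Z(A)$ as $\varepsilon\downarrow0$ by dominated convergence. We may therefore assume that each $\alpha_i$ has an atom at $0$.

*Matching the variances.* For $\lambda_i>0$, let the $s_i$ be independent with laws

$$
\frac{\sqrt{2\pi}}{z_i(\lambda_i)}\,(\lambda_i+s)^{-1/2}\,\alpha_i(ds),
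$$

and put $\xi_i=1/(\lambda_i+s_i)$. The mean of $\xi_i$ is continuous in $\lambda_i$ and satisfies

$$
\frac{\alpha_i(\{0\})}{\alpha_i([0,\infty))}\,\frac1{\lambda_i}\le\mathbb E\,\xi_i\le\frac1{\lambda_i}.
$$

We can therefore choose $\lambda_i$ such that $\mathbb E\,\xi_i=v_i$. Then $\tau_i:=1/v_i-\lambda_i$ is nonnegative.

*Averaging the determinant.* Inserting (7) and integrating over $x$ gives the exact representation

$$
Z(A)=\prod_iz_i(\lambda_i)\;\mathbb E\big[\Delta(\xi)^{-1/2}\big], \tag{9}
$$

where

$$
\Delta(\xi)=\det\big(A+\operatorname{diag}s\big)\prod_i\xi_i=\det\big(1+(A-\operatorname{diag}\lambda)\operatorname{diag}\xi\big)>0 .
$$

Column $i$ of the last matrix depends only on $\xi_i$, and does so affinely. By independence,

$$
\mathbb E\,\Delta(\xi)=\Delta(v)=\det(A+\operatorname{diag}\tau)\prod_iv_i .
$$

We apply Jensen's inequality to the convex function $\Delta^{-1/2}$ in (9). Since $\ln z_i(\lambda_i)\ge-\Gamma_i(v_i)-\frac12\lambda_iv_i$ and $\lambda_iv_i=1-\tau_iv_i$, this yields

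$$
\ln Z(A)\ge\sum_i\Big[-\Gamma_i(v_i)-\tfrac12\ln(ev_i)+\tfrac12\tau_iv_i\Big]-\tfrac12\ln\det(A+\operatorname{diag}\tau). \tag{10}
$$

Finally, $\ln t\le t-1$ implies, for positive definite $M$ and $c$,

$$
-\ln\det M\ge\ln\det c+N-\operatorname{tr}(Mc). \tag{11}
$$

Taking $M=A+\operatorname{diag}\tau$ turns (10) into (8). The Gibbs measure is even and hence centered, so (4) follows. ∎

Linear sources can only increase the partition function of an even measure. With the support normalization above, (8) therefore bounds the Legendre transform at fixed covariances of [1], for every positive definite $c$:

$$
\Gamma^c[0,v,c]\le\sum_i\Gamma_i(v_i)-\tfrac12\ln\det R .
$$

### 2.4 Cases in which the bound fails

The first two examples are limits $K\to-\infty$ with strict inequalities. By continuity they persist at finite coupling.

*Repulsion between skewed spins.* Take two spins in $\{0,1\}$ with counting measure. In the limit, the state is uniform on $\{00,01,10\}$ and $R_{12}=-\frac12$. Then

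$$
I=\ln3-\tfrac43\ln2\approx0.174\ >\ 0.144\approx\tfrac12\ln\tfrac43=-\tfrac12\ln\det R .
$$

Positivity of the coupling thus cannot be dropped from Theorem 1. Reversing the sign of one spin gives a ferromagnet with unequal single-site measures, so homogeneity cannot be dropped either.

*Frustration between symmetric spins.* The antiferromagnetic Ising triangle tends to the uniform distribution on six states, with $R_{ij}=-\frac13$. Then

$$
I=\ln\tfrac43\approx0.288\ >\ 0.262\approx\tfrac12\ln\tfrac{27}{16}=-\tfrac12\ln\det R .
$$

In Theorem 2 it is therefore not enough that the spins be symmetric.

*Two vector spins.* Here the answer is complete. For symmetric $K_{12}$, inequality (4) holds for every common measure $\nu$ if and only if $K_{12}\succeq0$. Sufficiency is Theorem 1. If $K_{12}$ has a negative eigenvalue, let $\nu$ be a product measure in its eigenbasis. Use counting measure on $\{0,t\}$, with $t$ large, in the negative direction, and narrow Gaussians in the others. Both sides of (4) are additive over the directions. The Gaussian directions give equality, and the remaining one is the first example.

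## 3 Applications

### 3.1 Rotationally invariant couplings of any strength

Let all sites carry the same scale mixture $f$, with $f(0)=1$, and write $\Gamma_0$ for the common function $\Gamma_i$. For positive definite $A$ with smallest eigenvalue $a_{\min}$, define

$$
G(v)=\inf_{\tau>-a_{\min}}\Big[\tfrac12\tau v-\tfrac1{2N}\ln\det(A+\tau)\Big]-\tfrac12\ln(ev),\qquad \varphi=\sup_{v>0}\big[G(v)-\Gamma_0(v)\big].
$$

Both depend on $A$ only through its spectrum. For small $v$, one has $G(v)=\sum_{p\ge1}\kappa^{\rm free}_pv^p/(2p)$, with the free cumulants of the spectrum of $-A$. Thus $G-\Gamma_0$ is the simple-cycle formula of [1, 6, 7] at zero mean and uniform variance, continued to all $v$.

**Theorem 3.** *Let the spectrum of $A$ lie in $[a,b]\subset(0,\infty)$.*

1. *Every orthogonal matrix $O$ satisfies $\ln Z(OAO^{\rm T})\ge N\varphi$.*
2. *For Haar-distributed $O$, one has $\mathbb E\,Z(OAO^{\rm T})\le CN^{3/2}e^{N\varphi}$, where $C$ depends only on $f$, $a$ and $b$.*

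*Consequently, with probability at least $1-e^{-t}$,*

$$
0\le\ln Z(OAO^{\rm T})-N\varphi\le\tfrac32\ln N+\ln C+t .
$$

*Proof.* Apply (10) to $f+\varepsilon$, with the same $v$ and $\lambda$ at all sites. All $\tau_i$ then equal one number $\tau\ge0$, so the right-hand side is invariant under rotations and is at least $N[G(v)-\Gamma_0(v)]$. Letting $\varepsilon\downarrow0$ proves the first statement. The second is a radial integration, carried out in the appendix. The last follows from Markov's inequality. ∎

For these spins the simple-cycle formula needs no high-temperature assumption. It also has a meaning for non-random matrices: up to $O(\ln N)$, it is the smallest value of $\ln Z$ compatible with the spectrum.

For later use we combine the first statement with (11). For positive definite $c$ and $v=\operatorname{tr}c/N$,

$$
NG(v)\ge\tfrac12\ln\det(c/v)-\tfrac12\operatorname{tr}(Ac),\qquad \ln Z(A)\ge NG(v)-N\Gamma_0(v). \tag{12}
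$$

The resulting bound on $\ln Z(A)$ extends to semidefinite $A$, because $Z(A)\ge Z(A+\eta)$.

### 3.2 Entropies and free energies of lattice models

Consider scalar spins on a torus with translation-invariant, reflection-positive couplings and a common single-site measure. Let $\hat c(p)$ be the Fourier transform of the covariance and $v$ the single-site variance. Theorem 1 gives

$$
\frac SN\ \ge\ S_1+\frac1{2N}\sum_p\ln\frac{\hat c(p)}{v}. \tag{13}
$$

The right-hand side needs only a single-site histogram and the structure factor. The bound holds at every temperature and in every uniform field. It covers count variables and multi-well potentials, and its vector form covers Potts and Heisenberg spins.

If the data allow histograms of small blocks, these can be used too. For either of the first two examples of section 2.2.1, tile the torus by equal boxes $b$, with an even number in each direction. Treat each box as one vector spin, listing the sites of adjacent boxes in mirrored order, and absorb the couplings inside a box into $\nu$. The reflections between boxes are again mirrors. With $S_b$ and $c_b$ the entropy and covariance of a box, Theorem 1 and subadditivity give

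$$
\sum_bS_b+\tfrac12\ln\frac{\det c}{\prod_b\det c_b}\ \le\ S\ \le\ \sum_bS_b .
$$

In the forward direction, let $\nu$ be the uniform probability measure on the sphere of radius $\sqrt n$, and let $K_{ij}=J_{ij}\mathbb 1_n$ be reflection positive. Taking $\rho=\nu$ and $c=Q\otimes\mathbb 1_n$ in (3) gives

$$
\frac1n\ln Z\ \ge\ \max_{Q\succ0,\ Q_{ii}=1}\Big[\tfrac12\operatorname{tr}(JQ)+\tfrac12\ln\det Q\Big].
$$

The right-hand side is the spherical-model expression that describes the limit $n\to\infty$ [19]. For reflection-positive couplings it is thus a lower bound at every finite $n$.

### 3.3 Linear constraints and sections of $\ell_p$ balls

Infinitely strong couplings confine the spins to a subspace. For $f(x)=e^{-|x|^p}$ and a subspace $H\subset\mathbb R^N$ of dimension $q$, the partition function becomes

$$
Z_H=\int_He^{-\|x\|_p^p}\,dx=(q/p)!\;\operatorname{vol}_q(B_p^N\cap H),
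$$

where $B_p^N$ is the unit ball of $\ell_p$. For $p<2$, the smallest sections are known for hyperplanes [20, 21], and for two-dimensional planes when $p=1$ [22]. The ring bound determines the smallest volume in every dimension up to a polynomial factor.

**Corollary.** *Let $0<p\le2$ and $1\le q<N$, and let $H'$ be a uniformly random subspace of dimension $q$. Every subspace $H$ of dimension $q$ satisfies*

$$
\operatorname{vol}_q(B_p^N\cap H)\ \ge\ \frac{\mathbb E\operatorname{vol}_q(B_p^N\cap H')}{C_p\,N^{3/2}\ln N},
$$

*where $C_p$ depends only on $p$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $H$, and put $A=\beta(1-\Pi)$. Since $\|x\|_p\ge|\Pi x|$, dominated convergence gives

$$
Z_H=\lim_{\beta\to\infty}(\beta/2\pi)^{(N-q)/2}\,Z(A).
$$

Fix $v>0$. In (12), take $c=t\Pi+\beta^{-1}(1-\Pi)$ with $t$ chosen such that $\operatorname{tr}c=Nv$. Then $\operatorname{tr}(Ac)=N-q$ and $t\to Nv/q$, so

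$$
Z_H\ge e^{-N\Gamma_0(v)}\,(2\pi ev)^{-N/2}\,(2\pi eNv/q)^{q/2}. \tag{14}
$$

The appendix shows that (14), valid for all $v$, implies $\mathbb E\,Z_{H'}\le C_pN^{3/2}\ln N\cdot Z_H$. ∎

## 4 Discussion

In two classes of systems, we have determined the sign of everything that the ring resummation omits, without summing the omitted diagrams. In the first class the spins are arbitrary, and in the second the couplings are. Both conditions are sufficient. We have shown necessity only for two sites with a symmetric coupling matrix.

### 4.1 Use with data

The hypothesis of (13) concerns the couplings of the model that generates the data. We have not shown that it can be read off from the measured covariances. The first example of section 2.4 also deserves attention in the setting of [2]. It describes two time bins in which a spike in one excludes a spike in the other, and there (1) overestimates the entropy. The sign of the error can therefore differ between bursting and refractory activity.

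### 4.2 Open questions

We do not know whether (3), with a common $\rho$, holds for all ferromagnetic couplings. An extension to irregular graphs would need a substitute for the chessboard estimate.

Theorems 2 and 3 are restricted to vanishing linear fields. A field multiplies $\Delta^{-1/2}$ in (9) by the exponential of a rational function of $\xi$, and our convexity argument no longer applies. We also do not claim that the factor $N^{3/2}$ is optimal.

## 5 Appendix

### 5.1 Averages over rotations

Let $\omega_N(r)$ be the volume of the Euclidean ball of radius $r$ in $\mathbb R^N$. By Stirling's bounds, for every $N\ge1$,

$$
\frac{(2\pi er^2/N)^{N/2}}{3\sqrt N}\le\omega_N(r)\le(2\pi er^2/N)^{N/2}. \tag{15}
$$

Let $u(r)$ and $w(r)$ be the averages of $\prod_if(x_i)$ and of $e^{-\frac12x^{\rm T}Ax}$ over the sphere $|x|=r$. Write $r^2=Nv$.

Every nonnegative nonincreasing function $h$ satisfies $h(r)\omega_N(r)\le\int h\,d\omega_N$. We apply this to $u(r)e^{-\lambda r^2/2}$ with $\lambda>0$, and to $w(r)e^{-\tau r^2/2}$ with $\tau>-a_{\min}$. Their integrals are $z(\lambda)^N$ and $(2\pi)^{N/2}\det(A+\tau)^{-1/2}$. Optimizing over $\lambda$ and $\tau$, and using (15) for the second bound, gives

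$$
u(r)\,\omega_N(r)\le e^{-N\Gamma_0(v)},\qquad w(r)\le3\sqrt N\,e^{NG(v)}. \tag{16}
$$

*Proof of Theorem 3, second statement.* We have $\mathbb E\,Z(OAO^{\rm T})=\int uw\,d\omega_N$ and $d\omega_N=\frac N2\omega_N\,dv/v$. By (16), a range $v_-\le v\le v_+$ contributes at most

$$
\tfrac32N^{3/2}\,e^{N\varphi}\ln(v_+/v_-).
$$

Since $f\le1$, the range $v<v_-$ contributes at most $(2\pi ev_-)^{N/2}$. The range $v>v_+$ contributes at most $e^{-aNv_+/4}(4\pi/a)^{N/2}$.

Taking $c=1$ in (12) gives $\varphi\ge-b/2-\Gamma_0(1)$. Here $\Gamma_0(1)$ is finite by (2), because $f$ is bounded below by a multiple of a Gaussian. We can therefore choose $v_\pm$, depending only on $f$, $a$ and $b$, such that each outer range contributes at most $e^{N\varphi}$. ∎

*End of the proof of the corollary.* Now $\mathbb E\,Z_{H'}=\int u\,d\omega_q$ and $d\omega_q=q\,\omega_q\,dr/r$. Combining (14), (15) and (16) gives

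$$
u(r)\,\omega_q(r)\le3\sqrt N\,Z_H\qquad\text{for all }r>0 .
$$

Define $r_\pm$ by $r_-^p=1/N$ and $r_+^p=(2N/p)\ln(2N)$. The range between them contributes at most $3q\sqrt N\ln(r_+/r_-)\,Z_H$.

For the outer ranges we use $|x|^p\le\|x\|_p^p\le N|x|^p$. With $Y=\int_{\mathbb R^q}e^{-|x|^p}dx$, the upper inequality gives

$$
Z_H\ge e^{-1}\omega_q(r_-),\qquad Z_H\ge N^{-q/p}\,Y .
$$

Hence $r<r_-$ contributes at most $eZ_H$. By the lower inequality, $r>r_+$ contributes at most $e^{-r_+^p/2}\,2^{q/p}\,Y\le Z_H$. Adding the three ranges proves the claim. ∎
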